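# Laws of Noise Transfer in Auxiliary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When several tasks share a network, label noise on one of them raises the error on the others. In the small-learning-rate theory of Milanesio, Ingrosso and Osella, these errors satisfy a sum rule for every activation function. We ask which other laws they obey. We work within the same Lyapunov theory, with orthonormal teacher neurons and fixed heads, and we allow a task to have several outputs. The errors are governed by a transfer matrix. For up to four tasks, its only laws are symmetry, nonnegativity and positive semidefiniteness.

For any number of tasks, we determine up to closure the possible transfers among the auxiliary ones. They form the completely positive cone if the activation has zero mean slope. Otherwise, as for linear, ReLU and erf networks, they form the completely positive semidefinite cone of quantum information theory. In this second case, no finite list of polynomial conditions describes eight auxiliary tasks, and no algorithm decides the validity of linear inequalities for arbitrarily many. Two erf neurons with five scalar tasks already violate a Bell-type inequality that all tasks with commuting Hessians obey. A pair of tasks, in contrast, always behaves as a commuting pair. This proves that the optimal weight of a single auxiliary task, coupled to the main one and equally noisy, is less than half the main weight.

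## 1 Introduction

Tasks that are trained together influence one another through their shared parameters, and this influence is often summarized in a matrix of task affinities. A theory of multi-task learning should say which such matrices can occur.

Milanesio et al. (2026) introduced a setting in which this question can be made precise. A two-layer student learns a main and an auxiliary task by online stochastic gradient descent (SGD), with loss weights $\alpha$ and $\beta$. At small learning rate, its stationary errors follow from a Lyapunov equation. For heads of equal norm and equal label noise, the authors found the sum rule

$$\alpha\epsilon_{\rm main}+\beta\epsilon_{\rm aux}=\epsilon_0(\alpha^2+\beta^2),$$

where $\epsilon_0$ is the single-task error. The rule holds whatever the activation and the correlation between the tasks. We ask: *what are all the laws of this kind?*

We encode the response of each error to each noise level in a transfer matrix, and study the set of these matrices over all widths and heads. For a few tasks, the list of laws is short and complete. For many tasks, allowed to have several outputs, our main result identifies the transfers among auxiliary tasks up to closure. The answer depends on the activation $g$ only through whether $\mathbb E[g'(z)]$ vanishes for a standard Gaussian $z$. If it does not, the transfers have the same structure as the correlations between measurements on an entangled state, although the dynamics are entirely classical. Known theorems on those correlations then imply that the list of laws cannot be generated by any algorithm.

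### 1.1 Previous literature

**Auxiliary learning.** The closest work is Milanesio et al. (2026). Besides the sum rule, they observed numerically that the optimal weight satisfies $\beta^*<1/2$ when $\alpha=1$. They derived this for commuting task Hessians and for the linear model. Lampinen and Ganguli (2019), Wu et al. (2020) and Liu et al. (2026) analyze transfer in linear models trained on finite datasets. Fifty et al. (2021) measure affinities through single gradient steps. We know of no earlier description of the set of stationary transfer matrices.

**Fluctuation-dissipation.** The Lyapunov description of SGD appears in Mandt et al. (2017); see also Yaida (2018). Each task acts as a heat bath, and our matrix is the analogue of the heat transfer matrix of a harmonic network (e.g. Kadijani et al., 2020). Its symmetry is a form of Onsager reciprocity. Algebraically, it is a quantum Fisher information matrix (Braunstein and Caves, 1994). Our two-task argument uses the parallel sum of Anderson and Duffin (1969), in the spirit of the spectral representation of two-phase composites (Bergman, 1978).

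**Matrix cones and quantum correlations.** Laurent and Piovesan (2015) introduced the completely positive semidefinite cone, and Sikora and Varvitsiotis (2017) related it to quantum correlations. We use two results as black boxes. One is the undecidability theorem of Ji et al. (2020). The other is the theorem of Gao et al. (2026) that quantum correlations are not semialgebraic, which builds on Kruglyak et al. (2002). Our contribution is to show that auxiliary learning produces this cone.

## 2 Noise transfer in the teacher-student framework

### 2.1 Problem setup

The student has $K$ hidden neurons, with pre-activations $\boldsymbol h=W\boldsymbol x/\sqrt N$ and inputs $\boldsymbol x\sim\mathcal N(0,I_N)$. Task $0$ is the main task, and tasks $1,\dots,n$ are auxiliary. Task $t$ has output

$$\boldsymbol y_t=V_t^Tg(\boldsymbol h),\qquad V_t\in\mathbb R^{K\times d_t}.$$

The heads $V_t$ are fixed and equal to those of the teacher. We call a task *scalar* if $d_t=1$, which is the case treated by Milanesio et al. A task with several outputs is a group of scalar tasks sharing a weight and a noise level.

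The matrix $W$ is trained with learning rate $\mu$ on the loss

$$\mathcal L=\sum_{t=0}^n\frac{\alpha_t}{2}\,\big|\boldsymbol y_t^*-\boldsymbol y_t+\sigma_t\boldsymbol z_t\big|^2,$$

where $\alpha_t>0$ and the $\boldsymbol z_t$ are independent standard Gaussians. At the teacher weights, both the Hessian and the gradient covariance are sums over outputs. The reduced equation of Milanesio et al., valid at large $N$ and to leading order in $\mu$, therefore reads

$$HC+CH=\mu\sum_t\alpha_t^2\sigma_t^2P_t,\qquad H=\sum_t\alpha_tP_t,\qquad e_t=\operatorname{tr}(P_tC). \tag{1}$$

Here $e_t$ is the generalization error of task $t$, and its reduced Hessian is

$$(P_t)_{ij}=(V_tV_t^T)_{ij}\,\mathbb E[g'(h_i^*)g'(h_j^*)].$$

We take Equation (1) as our model. All results below are exact statements about it.

Except in Proposition 6, the teacher overlap matrix $T$, which is the covariance of $\boldsymbol h^*$, is the identity. Put $m=\mathbb E[g'(z)]$ and $\kappa=\operatorname{Var}[g'(z)]$, and assume $0<m^2+\kappa<\infty$. Then

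$$P_t=m^2\,V_tV_t^T+\kappa\operatorname{diag}(V_tV_t^T), \tag{2}$$

where $\operatorname{diag}$ keeps the diagonal part. Linear, ReLU and erf activations have $m\ne0$, and even activations have $m=0$.

### 2.2 The transfer matrix

Every $P_t$ vanishes on the kernel of $H$, so we may restrict to its range and assume $H\succ0$. In an eigenbasis of $H$, with eigenvalues $\lambda_a$, define an inner product on symmetric matrices by

$$\langle X,Y\rangle_H=\sum_{a,b}\frac{2X_{ab}Y_{ab}}{\lambda_a+\lambda_b}=2\int_0^\infty\operatorname{tr}\big(Xe^{-\tau H}Ye^{-\tau H}\big)\,d\tau. \tag{3}$$

Without a subscript, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. With $A_t=\alpha_tP_t$, the *transfer matrix* is

$$\Gamma_{st}=\langle A_s,A_t\rangle_H.$$

Solving Equation (1) in the eigenbasis, and using $\langle A_s,H\rangle_H=\operatorname{tr}A_s$, gives

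$$\alpha_se_s=\frac\mu2\sum_t\Gamma_{st}\,\alpha_t\sigma_t^2,\qquad\sum_t\Gamma_{st}=\alpha_s\operatorname{tr}P_s. \tag{4}$$

Thus $\Gamma$ determines the errors at all noise levels, and it can be measured by varying them. Summing the first identity over $s$ recovers the sum rule. The symmetry of $\Gamma$ refines that rule to a reciprocity law,

$$\alpha_s^2\,\frac{\partial e_s}{\partial\sigma_t^2}=\alpha_t^2\,\frac{\partial e_t}{\partial\sigma_s^2}.$$

Three convex cones of $n\times n$ matrices will appear.

- The *completely positive* cone $\mathcal{CP}_n$ consists of the Gram matrices of entrywise nonnegative vectors. It is closed.
- The *completely positive semidefinite* cone $\mathcal{CS}_n$ consists of the Gram matrices $(\langle B_s,B_t\rangle)$ of real positive semidefinite matrices $B_t$ of any finite size.
- The *doubly nonnegative* cone $\mathcal{DNN}_n$ consists of the symmetric positive semidefinite matrices with nonnegative entries.

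They satisfy $\mathcal{CP}_n\subseteq\mathcal{CS}_n\subseteq\mathcal{DNN}_n$, with equality for $n\le4$ (Maxfield and Minc, 1962).

## 3 Results

### 3.1 One auxiliary task

When the $P_t$ commute, Equation (1) splits into independent scalar modes. For two tasks, we show in Appendix A that such a splitting exists even when they do not commute.

**Theorem 1.** *Let $n=1$. There are at most $K(K+1)/2$ pairs $a_k,b_k\ge0$ such that $(P_0,P_1)$ and $(\operatorname{diag}(a_k),\operatorname{diag}(b_k))$ have the same transfer matrix at all positive weights. In particular, for $\alpha_0=1$, $\alpha_1=\beta$ and $\sigma_0=\sigma_1=\sigma>0$,*

$$e_0=\frac{\mu\sigma^2}{2}\sum_ka_k\,\frac{a_k+\beta^2b_k}{a_k+\beta b_k}. \tag{5}$$

*If $P_0P_1\ne0$, this function of $\beta>0$ is strictly convex, and its minimizer satisfies $0<\beta^*<1/2$.*

Every diagonal pair arises from diagonal heads, so Equation (5) describes exactly the possible error curves. The theorem also proves the bound $\beta^*<1/2$ observed by Milanesio et al., for every activation.

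No such statement holds for three tasks. Take a linear network with scalar heads $(1,0)$, $(1,1)$, $(0,1)$ and $\alpha_0=\alpha_2=1$. By Equation (3), $\Gamma_{02}$ is positive for $\alpha_1>0$ and tends to zero as $\alpha_1\to0$. For commuting Hessians, $\Gamma_{02}$ can never increase with $\alpha_1$.

### 3.2 Several tasks at fixed weights

At fixed weights, commuting Hessians remain sufficient for up to four tasks. The proofs for this section are in Appendix B.

**Theorem 2.** *Every transfer matrix lies in $\mathcal{CS}_{n+1}$, and it lies in $\mathcal{CP}_{n+1}$ if the $P_t$ commute. For every activation, each matrix of $\mathcal{CP}_{n+1}$ is a transfer matrix. Hence, with at most four tasks in total, the transfer matrices are exactly the doubly nonnegative matrices.*

Two things change at five tasks. First, new laws appear, because the closure of $\mathcal{CS}_5$ is strictly smaller than $\mathcal{DNN}_5$ (Laurent and Piovesan, 2015, extending Frenkel and Weiner, 2014). Second, noncommutativity becomes visible in the errors. With indices modulo 5, consider the Horn functional (Hall and Newman, 1963)

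$$\mathcal H(\Gamma)=\sum_{t=0}^4\big(\Gamma_{tt}-2\Gamma_{t,t+1}+2\Gamma_{t,t+2}\big).$$

**Proposition 3.** *Five tasks with commuting Hessians satisfy $\mathcal H(\Gamma)\ge0$. For $g(x)=\operatorname{erf}(x/\sqrt2)$, $K=2$, unit weights and scalar heads $(\cos\frac{\pi t}5,\sin\frac{\pi t}5)$,*

$$\mathcal H(\Gamma)=\frac{2}{\pi\sqrt3}\Big(1-\frac78(\sqrt5-1)\Big)<0.$$

The inequality plays the role of a Bell inequality. Its violation shows that no model with independent modes, of any size, reproduces the errors of these two neurons at all noise levels. The example adapts the planar pentagon of Fawzi et al. (2015) to the nonlinear Hessians of Equation (2).

### 3.3 A general characterization

Fix the activation. Let $\mathcal A_n$ be the set of *auxiliary blocks* $(\Gamma_{jk})_{j,k=1}^n$, taken over all widths, heads and positive weights.

A closely related matrix can be read from the main error alone. Suppose that $P_0\succ0$, $\alpha_0=1$, $\alpha_j=\beta_j$, and all noise levels equal $\sigma>0$. Then Equation (4) gives

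$$\frac{2e_0}{\mu\sigma^2}=\operatorname{tr}P_0-\sum_j\beta_j(1-\beta_j)\operatorname{tr}P_j+\sum_{j,k}R_{jk}\beta_j\beta_k+O(|\beta|^3), \tag{6}$$

where $R_{jk}=\langle P_j,P_k\rangle_{P_0}$. We call $R$ the *redundancy matrix*, since it measures how much the benefits of two auxiliary tasks overlap. Let $\mathcal R_n$ be the set of redundancy matrices. Our main result, proved in Appendix C, identifies both sets.

**Theorem 4.** *Let $T=I$, and allow tasks with several outputs.*

1. *If $m=0$, then $\mathcal A_n=\mathcal R_n=\mathcal{CP}_n$.*
2. *If $m\neq0$, then $\overline{\mathcal A_n}=\overline{\mathcal R_n}=\overline{\mathcal{CS}_n}$. More precisely, $\operatorname{int}\mathcal{CS}_n\subseteq\mathcal A_n\subseteq\mathcal{CS}_n$, and $\mathcal A_n=\mathcal{CS}_n$ for the linear activation.*

*If $\kappa>0$, the closure of $\mathcal R_n$ is unchanged when the main task is restricted to the soft committee machine $V_0=(1,\dots,1)^T$.*

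The two terms of Equation (2) play different roles in the proof. The diagonal term makes the main task confine the weight fluctuations almost isotropically. The term proportional to $m^2$ lets an auxiliary task carry an arbitrary positive semidefinite matrix. When that task is spread evenly over many neurons, its own diagonal term becomes negligible.

Call an inequality $\sum_{j,k}Z_{jk}\Gamma_{jk}\ge0$, with $Z$ symmetric, a *law* if it holds on all of $\mathcal A_n$. By Theorem 4, linear, ReLU and erf networks have exactly the same laws. When $m=0$, the laws are given by the matrices with $x^TZx\ge0$ for all $x\ge0$, a condition that can be decided by quantifier elimination. Appendix D shows how different the other case is.

**Corollary 5.** *Fix an activation with $m\ne0$, in the setting of Theorem 4.*

1. *The set $\overline{\mathcal A_8}$ is not semialgebraic: no finite Boolean combination of polynomial inequalities describes it. For every $K$, some linear inequality on eight auxiliary tasks holds for all networks of width at most $K$ and fails for a wider one.*
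2. *Given $n$ and a rational matrix $Z$, it is undecidable whether $Z$ defines a law. The rational laws cannot even be enumerated by an algorithm.*

The first part implies that stationary errors on a fixed number of tasks can certify an arbitrarily large hidden width.

Finally, tasks with several outputs can be avoided, for at least one activation, if the teacher neurons are correlated.

**Proposition 6.** *Let $g(x)=x^2/2$, let all tasks be scalar, and allow any teacher overlap $T\succ0$. Then the auxiliary blocks have closure $\overline{\mathcal{CS}_n}$. The laws of this class are therefore also undecidable.*

This activation has $m=0$, so the assumption $T=I$ is needed in the first part of Theorem 4.

## 4 Discussion and Future Work

The sum rule of auxiliary learning is the first of many laws. For up to four tasks, reciprocity and two positivity conditions complete the list. Beyond that point, the laws among auxiliary tasks depend on a single property of the activation. For the usual activations they are those of the completely positive semidefinite cone, and they admit no effective description.

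Reciprocity also has a practical use. Perturbing the label noise of the main task, and recording all the errors, reveals the sensitivity of the main error to the noise of every other task. One additional training run thus replaces $n$ of them.

Several questions remain open. For $m\neq0$ and five or more tasks, we have characterized the auxiliary block, but not the full transfer matrix. The two problems differ, since some matrices of $\mathcal{CS}_6$ are not full transfer matrices (Appendix C.3). We have also not characterized purely scalar tasks with $T=I$ and $m\neq0$. Our nonlinear construction uses small auxiliary weights, and it would be useful to know how much of the cone survives when all tasks have comparable strength, as in Proposition 3. Higher orders in $\mu$ and trainable heads lie outside Equation (1).

# Appendix

## A Mode decomposition for two tasks

We prove Theorem 1. Restrict to the range of $P_0+P_1$, and define operators on symmetric matrices by

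$$\mathsf L_tX=P_tX+XP_t.$$

They are self-adjoint, and $\langle X,\mathsf L_tX\rangle=2\operatorname{tr}(P_tX^2)\ge0$. Their sum is positive definite, so the two quadratic forms can be diagonalized simultaneously. That is, there is a basis $E_k$ of the symmetric matrices with

$$\langle E_k,\mathsf L_0E_l\rangle=p_k\delta_{kl},\qquad\langle E_k,\mathsf L_1E_l\rangle=q_k\delta_{kl},$$

where $p_k,q_k\ge0$ and $p_k+q_k=1$.

Expand $I=\sum_kc_kE_k$, and set $a_k=c_k^2p_k/2$ and $b_k=c_k^2q_k/2$. We discard the pairs with $c_k=0$. Since $\mathsf L_tI=2P_t$, we have $\sum_ka_k=\operatorname{tr}P_0$ and $\sum_kb_k=\operatorname{tr}P_1$.

Let $X=\sum_kx_kE_k$ solve $HX+XH=2A_1$, which is the equation

$$(\alpha_0\mathsf L_0+\alpha_1\mathsf L_1)X=\alpha_1\mathsf L_1I.$$

Pairing with $E_k$ gives $x_k=\alpha_1q_kc_k/(\alpha_0p_k+\alpha_1q_k)$. Hence

$$\Gamma_{01}=\langle A_0,X\rangle=\frac{\alpha_0}{2}\langle\mathsf L_0I,X\rangle=\sum_k\frac{\alpha_0a_k\,\alpha_1b_k}{\alpha_0a_k+\alpha_1b_k}.$$

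This is also the off-diagonal entry for the diagonal pair. The row sums agree, so the two transfer matrices coincide. Equation (5) then follows from Equation (4).

If $P_0P_1\neq0$, the integrand in Equation (3) for $\Gamma_{01}$ is nonnegative, and it is positive at $\tau=0$. So $a_kb_k>0$ for some $k$. Such a mode contributes $a_kf(\beta)$ to the sum in Equation (5), where, with $r=b_k/a_k$,

$$f(\beta)=\frac{1+r\beta^2}{1+r\beta},\qquad f'(\beta)=\frac{r(r\beta^2+2\beta-1)}{(1+r\beta)^2},\qquad f''(\beta)=\frac{2r(1+r)}{(1+r\beta)^3}.$$

Thus $f''>0$, $f'(0)<0$ and $f'(1/2)>0$. All other modes contribute constants, which completes the proof. ∎

## B Transfer matrices at fixed weights

### B.1 Proof of Theorem 2

The matrix with entries $2/(\lambda_a+\lambda_b)$ equals $2\int_0^\infty z(\tau)z(\tau)^Td\tau$, where $z_a(\tau)=e^{-\tau\lambda_a}$. Since $\mathcal{CP}$ is a closed convex cone, it is a finite sum $\sum_lz_lz_l^T$ with $z_l\geq0$. Let $Z_l$ be the diagonal matrix with entries $z_l$ in the eigenbasis of $H$. Then

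$$\Gamma_{st}=\sum_l\operatorname{tr}(Z_lA_sZ_lA_t)=\langle B_s,B_t\rangle,\qquad B_t=\bigoplus_lZ_l^{1/2}A_tZ_l^{1/2}\succeq0.$$

So $\Gamma\in\mathcal{CS}_{n+1}$.

If the $P_t$ commute, choose a common eigenbasis. Then $\Gamma_{st}=\sum_a(A_s)_{aa}(A_t)_{aa}/\lambda_a$, which is completely positive.

Conversely, take a matrix $\sum_{a=1}^Kx_ax_a^T$, with nonzero vectors $x_a\ge0$. Choose diagonal $A_t$ with

$$(A_t)_{aa}=x_{a,t}\sum_sx_{a,s}.$$

Then $\lambda_a=(\sum_sx_{a,s})^2$ and $\Gamma=\sum_ax_ax_a^T$. These $A_t$ are realized by diagonal heads, for which $P_t=(m^2+\kappa)V_t^2$. The last claim follows from $\mathcal{CP}_k=\mathcal{DNN}_k$ for $k\le4$. ∎

### B.2 Proof of Proposition 3

For $x\in\mathbb R^5$, expanding the square shows that

$$\mathcal H(xx^T)=(x_0-x_1+x_2-x_3+x_4)^2+4x_1x_4+4x_0(x_3-x_4).$$

If $x\ge0$, we may rotate the indices so that $x_4$ is the smallest entry, and the expression is then nonnegative. Hence $\mathcal H\ge0$ on $\mathcal{CP}_5$, and Theorem 2 gives the first claim.

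For erf, $m^2=1/\pi$ and $J:=m^2+\kappa=2/(\pi\sqrt3)$, so $\ell:=m^2/J=\sqrt3/2$. With $\phi_t=2\pi t/5$, Equation (2) gives

$$P_t=\frac J2\begin{pmatrix}1+\cos\phi_t&\ell\sin\phi_t\\ \ell\sin\phi_t&1-\cos\phi_t\end{pmatrix},\qquad H=\frac{5J}2I.$$

It follows that

$$\Gamma_{st}=\frac J5\big(1+\cos\phi_s\cos\phi_t+\ell^2\sin\phi_s\sin\phi_t\big),\qquad\sum_t\Gamma_{t,t+k}=J\Big(1+\frac78\cos\phi_k\Big).$$

The stated value follows from $1-2\cos\phi_1+2\cos\phi_2=1-\sqrt5$. ∎

## C Realizing the cone

### C.1 Proof of Theorem 4

The set $\mathcal A_n$ is a convex cone. Indeed, multiplying all heads by $c$ multiplies $\Gamma$ by $c^2$. Also, the weights can be absorbed into the heads, and placing two networks side by side with block-diagonal heads adds their transfer matrices.

Theorem 2 gives $\mathcal A_n\subseteq\mathcal{CS}_n$. Moreover, if $P_0\succ0$, $\alpha_0=1$ and $\alpha_j=\eta$ for $j\geq1$, then $\eta^{-2}\Gamma_{jk}\to R_{jk}$ as $\eta\to0$. Hence

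$$\mathcal R_n\subseteq\overline{\mathcal A_n}\subseteq\overline{\mathcal{CS}_n}. \tag{7}$$

**The case $m=0$.** All the $P_t$ are diagonal, so $\mathcal A_n=\mathcal{CP}_n$ by Theorem 2. Likewise,

$$R_{jk}=\sum_a\frac{(P_j)_{aa}(P_k)_{aa}}{(P_0)_{aa}}$$

is completely positive. The soft committee machine has $P_0=\kappa I$, and the other diagonals are arbitrary, so every completely positive matrix occurs.

In the remaining cases, fix positive semidefinite $d\times d$ matrices $B_1,\dots,B_n$.

**The case $m\ne0$, $\kappa=0$.** Each $P_t$ can be any positive semidefinite matrix. The choice $P_0=I$, $P_j=B_j$ gives $R_{jk}=\langle B_j,B_k\rangle$.

For the auxiliary block, pick $c$ with $cI\succ\sum_jB_j$, and set

$$A_j=cB_j,\qquad A_0=c^2I-c\sum_jB_j.$$

Then $H=c^2I$ and $\Gamma_{jk}=\langle B_j,B_k\rangle$. So $\mathcal A_n=\mathcal{CS}_n$.

**The case $m\neq0$, $\kappa>0$.** Let $K>d$ be a power of two. Let $U\in\mathbb R^{K\times d}$ consist of $d$ non-constant columns of the normalized Sylvester–Hadamard matrix. Then $U^TU=I$, $U^T\mathbf 1=0$, and every entry of $U$ is $\pm K^{-1/2}$. Choose the heads

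$$V_0=\mathbf 1,\qquad V_j=\frac{\kappa^{1/4}}{|m|}\,UB_j^{1/2}.$$

By Equation (2),

$$P_0=m^2\mathbf 1\mathbf 1^T+\kappa I,\qquad P_j=\sqrt\kappa\,UB_jU^T+F_j,\qquad F_j=\frac{\kappa^{3/2}}{m^2}\operatorname{diag}(UB_jU^T).$$

Each row of $U$ has squared norm $d/K$. The $K$ diagonal entries of $F_j$ are therefore $O(1/K)$, and $\|F_j\|=O(K^{-1/2})$.

Since $P_0\succeq\kappa I$, we have $|\langle X,Y\rangle_{P_0}|\le\|X\|\|Y\|/\kappa$. If $X$ and $Y$ annihilate $\mathbf 1$, then $\langle X,Y\rangle_{P_0}=\langle X,Y\rangle/\kappa$. Consequently,

$$R_{jk}=\langle B_j,B_k\rangle+O(K^{-1/2}).$$

Letting $K\to\infty$ gives $\mathcal{CS}_n\subseteq\overline{\mathcal R_n}$, with a soft committee machine as the main task. By Equation (7), the three closures coincide. Finally, a convex set contains the interior of its closure, so $\operatorname{int}\mathcal{CS}_n\subseteq\mathcal A_n$. ∎

### C.2 Proof of Proposition 6

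For the quadratic activation, $\mathbb E[g'(h_i^*)g'(h_j^*)]=T_{ij}$. A scalar task with head $\boldsymbol v_t$ thus has $P_t=D_tTD_t$, where $D_t=\operatorname{diag}(\boldsymbol v_t)$. The argument of Appendix B.1 shows that every auxiliary block lies in $\mathcal{CS}_n$.

For the converse, rescale the given $B_1,\dots,B_n$ so that $B_0:=I-\sum_jB_j\succeq0$. Write $B_t=\sum_lb_{tl}b_{tl}^T$ for $t=0,\dots,n$. Introduce two neurons $(t,l,\pm)$ for each vector $b_{tl}$, and let both corresponding rows of a matrix $U$ equal $b_{tl}^T/\sqrt2$. Then $U^TU=I$.

For $j\ge1$, let $\boldsymbol v_j$ equal $\pm1$ on the neurons $(j,l,\pm)$ and zero elsewhere. This gives

$$U^TD_jU=0,\qquad U^TD_j^2U=B_j.$$

Take $\boldsymbol v_0=\mathbf 1$ and $T=I-(1-\delta)UU^T$, with $0<\delta<1$. Then $U^TP_jU=B_j$. The matrix $P_0=T$ has eigenvalue $\delta$ on the range of $U$ and eigenvalue $1$ on its complement. By Equation (3), as $\delta\to0$,

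$$R_{jk}=\delta^{-1}\langle B_j,B_k\rangle+O(1).$$

The auxiliary blocks of this class form a cone, and its closure contains each such $R$, as in Equation (7). The closure therefore contains $\lim_{\delta\to0}\delta R=(\langle B_j,B_k\rangle)$. Undecidability follows from Appendix D.3, which uses only this closure. ∎

### C.3 The full matrix is more constrained

Let $\pi_1,\pi_2,\pi_3$ project onto three lines of the plane at angles of $60^\circ$, so that $\sum_i\pi_i=\frac32I$. We show that the Gram matrix of

$$2\pi_1,\ \pi_2,\ \pi_3,\ I-\pi_1,\ I-\pi_2,\ I-\pi_3$$

is not a full transfer matrix.

Suppose it is. Since Equation (3) defines an inner product, the $A_t$ obey the same linear relations as these six matrices. They thus have the form

$$2Q_1,\ Q_2,\ Q_3,\ S-Q_1,\ S-Q_2,\ S-Q_3,$$

with $\sum_iQ_i=\frac32S$ and $H=3S+Q_1$. Because $H\preceq4S$, the matrix $S$ is invertible.

The integrand in Equation (3) for $\Gamma_{st}$ is $\|A_s^{1/2}e^{-\tau H}A_t^{1/2}\|^2$. A zero entry therefore forces $A_se^{-\tau H}A_t=0$ for all $\tau\geq0$. Taking the value and the derivative at $\tau=0$ gives

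$$Q_i(S-Q_i)=0,\qquad Q_2H(S-Q_2)=0.$$

By the first identity, $S$ commutes with each $Q_i$, and $p_i=S^{-1}Q_i$ is an orthogonal projection. The second then becomes $p_2p_1(I-p_2)=0$, so $p_1$ and $p_2$ commute. But then the projection $p_3=\frac32I-p_1-p_2$ has non-integer eigenvalues, a contradiction. ∎

## D Proof of Corollary 5

### D.1 From Gram matrices to quantum behaviors

A *quantum behavior* is a table

$$p(a,b\,|\,q,r)=\langle\psi|M_{qa}\otimes M'_{rb}|\psi\rangle,$$

indexed by questions $q,r$ and answers $a,b$. Here $\psi$ is a unit vector in a finite-dimensional tensor product. For each question, the matrices $M_{qa}$, and likewise the $M'_{rb}$, are positive semidefinite and sum to the identity. The following lemma is a quantitative form of the correspondence of Sikora and Varvitsiotis (2017).

**Lemma 7.** *Let $B_{qa}$ be real positive semidefinite matrices. Put $S_q=\sum_aB_{qa}$, fix a question $q_0$, and set $S=S_{q_0}$ and $\Delta=\sum_q\|S_q-S\|$. There is a quantum behavior $p$ such that, for all $q,r,a,b$,*

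$$\langle B_{qa},B_{rb}\rangle\le(\|S\|+\Delta)^2\,p(a,b\,|\,q,r).$$

*Proof.* Let $\tilde S=S+\sum_q|S_q-S|$, where $|X|=(X^2)^{1/2}$. Then $\tilde S\succeq S_q$ for every $q$, and $\|\tilde S\|\le\|S\|+\Delta$. We may assume $\tilde S\neq0$ and restrict to its range.

For each $q$, add $\tilde S-S_q$ to one of the $B_{qa}$. This gives matrices $\tilde B_{qa}\succeq B_{qa}$ that sum to $\tilde S$. Set

$$M_{qa}=M'_{qa}=\tilde S^{-1/2}\tilde B_{qa}\tilde S^{-1/2},\qquad\psi=\operatorname{vec}(\tilde S)/\|\tilde S\|.$$

Then $\|\tilde S\|^2\,p(a,b\,|\,q,r)=\langle\tilde B_{qa},\tilde B_{rb}\rangle\ge\langle B_{qa},B_{rb}\rangle$. ∎

### D.2 Eight auxiliary tasks

Gao et al. (2026, Theorem 1 and Equations 3 and 12) give probability tables $p_x$, with four questions and two answers per player, whose entries are polynomials in $x\in(1,2)$. They prove two facts:

- $p_x$ is a limit of quantum behaviors only if $x=2-2/k$ for an integer $k\ge3$.
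- For these values, $p_x(a,b\,|\,q,r)=\operatorname{tr}(Q_{qa}Q_{rb})/d$ for some real orthogonal projections $Q_{qa}$ of size $d$.

View $p_x$ as an $8\times8$ matrix indexed by the pairs $(q,a)$. By the second fact, it lies in $\mathcal{CS}_8$ when $x=2-2/k$.

Conversely, suppose $p_x$ is a limit of Gram matrices of families $B_{qa}\succeq0$. Then $\langle S_q,S_r\rangle\to1$ for all $q,r$, so $\|S\|\to1$ and $\Delta\to0$. Any limit point $p$ of the behaviors from Lemma 7 satisfies $p\ge p_x$ entrywise. Both tables are normalized, so $p=p_x$, and the first fact gives $x=2-2/k$.

By Theorem 4, the set of $x\in(1,2)$ with $p_x\in\overline{\mathcal A_8}$ is therefore countably infinite. A semialgebraic subset of the line is a finite union of points and intervals. Hence $\overline{\mathcal A_8}$ is not semialgebraic.

Now fix $K$. The blocks realized at width at most $K$ are defined by polynomial conditions on the weights, the positive semidefinite matrices $V_tV_t^T$, and the solutions of $HX_t+X_tH=2A_t$, through $\Gamma_{st}=\operatorname{tr}(A_sX_t)$. By the Tarski–Seidenberg and Carathéodory theorems, their closed convex hull is a semialgebraic cone. It is thus a proper subset of $\overline{\mathcal A_8}$, and it misses some point of $\mathcal A_8$. A separating hyperplane gives the required inequality.

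### D.3 Undecidability

Ji et al. (2020) give an algorithm that maps a Turing machine to a two-player game. The game has finite question and answer sets, a rational distribution $\pi(q,r)$ on question pairs, and a winning predicate $w(a,b\,|\,q,r)\in\{0,1\}$. The supremum of its winning probability over quantum behaviors is $1$ if the machine halts, and at most $1/2$ otherwise.

Take the two question sets to be disjoint, with $\nu$ questions in total. Introduce one auxiliary task for each pair $(q,a)$. For a Gram matrix of matrices $B_{qa}$, consider the inequality

$$\sum_{q,r,a,b}\pi(q,r)\,w(a,b\,|\,q,r)\,\langle B_{qa},B_{rb}\rangle\le\frac34\|S\|^2+\frac{3\nu}2\sum_q\|S_q-S\|^2. \tag{8}$$

Both sides are linear in the Gram matrix, with computable rational coefficients. By Theorem 4, Equation (8) is a law exactly when it holds on $\mathcal{CS}_n$.

Suppose the machine does not halt. By Lemma 7, the left side is at most

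$$\tfrac12(\|S\|+\Delta)^2\le\tfrac34\|S\|^2+\tfrac32\Delta^2.$$

Since $\Delta^2\le\nu\sum_q\|S_q-S\|^2$, the inequality holds.

Suppose the machine halts, and take a behavior that wins with probability above $3/4$. Write its state in Schmidt form, $\psi=\sum_is_i\,e_i\otimes e_i$, and put $S=\operatorname{diag}(s_i)$, so that $\|S\|=1$. For the two players, define

$$B_{qa}=S^{1/2}M_{qa}S^{1/2},\qquad B_{rb}=S^{1/2}(M'_{rb})^TS^{1/2}.$$

Every question has $S_q=S$, and $\operatorname{tr}(B_{qa}B_{rb})=p(a,b\,|\,q,r)$. These matrices may be complex. The replacement

$$B\mapsto\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{pmatrix}$$

makes them real, and it preserves positive semidefiniteness and inner products. The left side of Equation (8) now exceeds $3/4$, while the right side equals $3/4$.

Thus Equation (8) is a law if and only if the machine does not halt. Since the non-halting machines cannot be enumerated by an algorithm, neither can the rational laws. ∎
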